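# Inference on the variance of a filtered diffusion below the width of the filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion with bounded coefficients is seen on $[0,1]$ through a known linear filter of width $\varepsilon$. We study its variance on an inner interval whose distance to the endpoints is at least a fixed multiple of $\varepsilon$. For any moving average of order $m$ applied to $n$ exact samples, invertible or not, we reproduce every weighted realized variance by a quadratic form of the data. The error is $O(\sqrt{m/n})$ on the scale of the usual sampling error, uniformly in the filter. For a continuous filter followed by white noise of level $\delta$, we bound the minimax rates of estimation and, for smoothness at least one, of testing. The upper and lower bounds match for piecewise polynomial kernels. They also match for the least favourable kernel, whose effective sample size is $\varepsilon^{-1}\log(1+\varepsilon/\delta)$. When the bounds match, $\varepsilon,\delta\to0$, and the variance is deterministic, positive and $\frac12$-Hölder, we find and attain the efficiency bound for the integrated variance.

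**Mathematics Subject Classification.** 60F05, 60J60, 62G05, 62G10, 62G20, 62M05.

**Keywords and phrases.** Variance estimator, filtered diffusion, minimax rate, efficiency, leverage.

## 1. Introduction and main results

Recorded signals have usually been smoothed, by the instrument or by later averaging. Berzin-Joseph, León and Ortega [2], Perera and Wschebor [15], and Doukhan and León [6] studied the variance of a diffusion $X$ when one sees only
$$X^\varepsilon_t=\int X_{t-\varepsilon z}\,\varphi(dz),\tag{1}$$
with $\varphi$ a kernel on $[-\frac12,\frac12]$. The estimators and tests of [6] average a function of $\dot X^\varepsilon$ over a window $h\gg\varepsilon$. They behave as if there were $1/\varepsilon$ observations, and the estimation rate for a twice differentiable variance is $\varepsilon^{2/5}$.

We ask how much information on the variance really passes through the filter. The path itself does not pass. On a bounded interval the box filter, for instance, annihilates every $\varepsilon$-periodic function of mean zero. We shall see that the variance can nevertheless be estimated stably with windows far shorter than $\varepsilon$.

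Throughout,
$$dX_t=b_t\,dt+\sigma_t\,dW_t,\qquad c_t=\sigma_t^2,\qquad t\in[0,1],$$
where $b$ and $\sigma\ge0$ are progressively measurable, $|b|\le L$ and $c\le L$, for a given $L\ge2$. The Hölder norm of order $s>0$ is the maximum of the sup norms of the derivatives of orders $0,\dots,\lceil s\rceil-1$ and of the $(s-\lceil s\rceil+1)$-Hölder constant of the last one. We use two smoothness assumptions:

- $(H_{s,p})$: the map $t\mapsto c_t\in L^p(\Omega)$ has Hölder norm of order $s$ at most $L$. This allows stochastic and rough volatility.
- $\Sigma_s$ is the class of models in which $c$ is deterministic, $c\ge1/L$, and $c$ has Hölder norm of order $s$ at most $L$.

Fix $r\in(0,\frac12)$ and put $J=[r,1-r]$. We consider two observation schemes.

**(D) Digital filter.** For a known nonzero $a\in\mathbb R^{m+1}$, we observe
$$Y_i=\sum_{j=0}^m a_jX_{(i+j)/n},\qquad 0\le i\le n-m.$$
Here we set $\varepsilon=m/n$.

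**(A) Analogue filter with noise.** For a known probability measure $\varphi$ on $[-\frac12,\frac12]$ and known $\varepsilon,\delta\in(0,1)$, we observe
$$dY_t=X_t^\varepsilon\,dt+\delta\,dB_t,\qquad \varepsilon/2\le t\le1-\varepsilon/2,$$
where $(W,B)$ is a planar Brownian motion of the underlying filtration.

We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell^1$ norms, and $\hat g(x)=\int e^{-ixu}g(u)\,du$. Unless stated otherwise, constants $C$ depend only on $r,s,p,L$, and never on the filter.

Our first result makes no assumption on the coefficients $a_j$. Let $\xi_k=\sqrt n\,(X_{k/n}-X_{(k-1)/n})$ be the unobserved increments.

**Theorem 1.** *In scheme (D), let $D$ be an integer with $6m<D\le n/2$. There are quadratic forms $Z_k$ of the data, $D\le k\le n-D+1$, depending only on $(a,n,D)$, such that for all real weights $f=(f_k)$ and all $p\ge2$,*
$$\Big\|\sum_kf_k(Z_k-\xi_k^2)\Big\|_{L^p(\Omega)}\le C_{p,L}\sqrt{\frac m{D-6m}}\;|f|.$$
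*If $b\equiv0$, then $\mathbb EZ_k=\mathbb E\xi_k^2$.*

**Corollary 1.** *For any sequence of nonzero filters with $m/n\to0$, and $D=\lfloor rn/2\rfloor$,*
$$\sqrt n\Big(\frac1n\sum_{k/n\in J}Z_k-\int_Jc_t\,dt\Big)$$
*converges stably to a centered mixed normal law with conditional variance $2\int_Jc_t^2\,dt$.*

This is the limit law of the realized variance of the unfiltered samples.

**Remark.** A margin of order $m$ is necessary, since $a=(1,0,\dots,0)$ ignores the last $m$ increments. The order $\sqrt{m/n}$, obtained for $D\asymp n$, cannot be improved by unbiased quadratic forms in the increments of $Y$; see Section 4.1.

In scheme (A) the sample size is replaced by a bandwidth. Set
$$w_v(x)=\frac{v|\hat\varphi(\varepsilon x)|^2}{v|\hat\varphi(\varepsilon x)|^2+\delta^2x^2},\qquad N_+=1+\int_{\mathbb R}w_1(x)\,dx.$$
Let $N_-$ be the largest integer $N\ge1$ such that
$$|\hat\varphi(\varepsilon x)|\ge\delta N\quad\text{on at least nine tenths of }[0,\pi N],\tag{2}$$
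with $N_-=1$ if there is none. On the set in (2) we have $w_1\ge(1+\pi^2)^{-1}$, so $N_-\le CN_+$. In scheme (D) put $N_-=N_+=n$.

**Theorem 2.** *There is an absolute constant $\gamma_0>0$ such that the following holds in both schemes, for every filter with $\varepsilon\le\gamma_0r$ and every $s>0$.*

*(i) There is an estimator $\hat c$ which, under $(H_{s,p})$ with $p\ge2$, satisfies*
$$\sup_{t\in J}\|\hat c_t-c_t\|_{L^p(\Omega)}\le CN_-^{-s/(2s+1)}.$$
*(ii) Every estimator $\tilde c$ satisfies $\sup_{\Sigma_s}\mathbb E\int_J|\tilde c_t-c_t|\,dt\ge C^{-1}N_+^{-s/(2s+1)}$.*

The width $\varepsilon$ need not tend to zero. Thus no digital filter of order $m\le\gamma_0rn$ changes the minimax rate on $J$. For scheme (A), the bandwidths can be evaluated as follows.

**Proposition 1.** *(i) Suppose that $\hat\varphi(x)=x^{-\beta}(P(x)+o(1))$ as $x\to+\infty$, where $\beta\ge0$ and $P$ is a nonzero finite sum $\sum\alpha_je^{it_jx}$ with distinct real $t_j$. Then, with constants depending on $\varphi$,*
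$$N_-\asymp N_+\asymp\min\big\{\delta^{-1},(\delta\varepsilon^\beta)^{-1/(\beta+1)}\big\}.$$
*(ii) Let $M=\varepsilon^{-1}\log(1+\varepsilon/\delta)$. Every $\varphi$ has $N_-\ge M/C$. For each $(\varepsilon,\delta)$, some density $\varphi$ has $N_+\le CM$.*

**Examples.** Part (i) covers every piecewise polynomial density. For the box kernel and $\delta\le\varepsilon\le\gamma_0r$, the minimax rate is $(\delta\varepsilon)^{s/(4s+2)}$. Part (ii) shows that the worst rate over all filters of width $\varepsilon\le\gamma_0 r$ is exactly $M^{-s/(2s+1)}$. In particular, on $J$ the rate $\varepsilon^{2/5}$ is improved for every kernel as soon as $\delta/\varepsilon\to0$.

For the integrated variance we also obtain the exact constant. Define
$$\mathcal I(v)=\frac1{4\pi v^2}\int_{\mathbb R}w_v(x)^2\,dx,\qquad \mathcal V=\int_J\frac{dt}{\mathcal I(c_t)}.$$

**Theorem 3.** *Consider a sequence of schemes (A) with $\varepsilon,\delta\to0$ and $N_+=O(N_-)$, in which $\varphi$ may vary. Let $s\ge\frac12$. There are estimators $\widehat S$ such that, for every fixed model in $\Sigma_s$,*
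$$\mathcal V^{-1/2}\Big(\widehat S-\int_Jc\Big)\xrightarrow{\mathcal D}\mathcal N(0,1).$$
*Conversely, take $b\equiv0$ and $X_0=0$. For any estimators $\widetilde S$ and any neighbourhood $\mathcal U$ of $c$ among positive functions, in the Hölder norm of order $s$,*
$$\liminf\ \mathcal V^{-1}\sup_{c'\in\mathcal U}\mathbb E_{c'}\Big(\widetilde S-\int_Jc'\Big)^2\ge1.$$

**Earlier work.** Gloter and Gobet [9] showed that averaging over one sampling step preserves the asymptotic information on a parametric diffusion coefficient. Nakakita and Uchida [14] gave consistent parametric estimators for box windows covering a bounded number of steps. Without a filter, the nonparametric rates under noise are due to Munk and Schmidt-Hieber [13] and Reiß [17]. In that case $\mathcal V$ is Reiß's bound $8\delta\int_J\sigma^3$. Sabel and Schmidt-Hieber [18] obtained efficiency for general Gaussian signals with a constant scale parameter. The difficulty here is that the filter mixes values of a varying $c$ over many windows of the estimator.

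The main tool is Lemma 1. Unbiased estimation of unequal variances by inverting the entrywise square of a projection goes back at least to Rao [16]; see also [5]. The usual sufficient condition is that all leverages be below $\frac12$, as in [4]. For a filter this can fail near the ends of the record. We instead multiply two projections which share the boundary sites at random, and we control the interior leverages by averaging over translations. Products of split-sample predictors appear in Kline, Saggio and Sølvsten [12]. The translation argument is adapted from Nikolskii-type inequalities for exponential sums [3, 7]. The proof of Theorem 3 combines Lemma 1 with the local spectral method of [17].

The constant $\gamma_0$ is small, and we have not optimized it. We do not claim that $N_-\asymp N_+$ for every $\varphi$. Unknown filters, and analogue filters followed by noiseless sampling, are not treated.

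Section 2 deals with testing. Section 3 states the lemmas, Section 4 derives the theorems from them, and Section 5 proves the lemmas.

## 2. Application to a goodness-of-fit test

Let $c^0$ be a given function with Hölder norm of order $s$ at most $L$. Within $\Sigma_s$ we test
$$H_0:\ c=c^0\text{ on }J\qquad\text{against}\qquad H_1:\ \|c-c^0\|_{L^2(J)}\ge\varrho.$$
The drift and the values of $c$ outside $J$ are unspecified.

**Theorem 4.** *Let $s\ge1$, $\alpha\in(0,\frac12)$ and $\varepsilon\le\gamma_0r$. There is $R=R(\alpha,r,s,L)$ such that, in both schemes and for every filter:*

*(i) if $\varrho\ge RN_-^{-2s/(4s+1)}$, some test has both error probabilities uniformly at most $\alpha$;*

*(ii) if $c^0\equiv1$ and $\varrho\le R^{-1}N_+^{-2s/(4s+1)}$, no test has this property.*

As in [6], the statistic is a centered deviation of an estimator, here in $L^2$. It is given in (9). Its window is $N_-^{-2/(4s+1)}$, which may be arbitrarily small compared with $\varepsilon$.

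## 3. Some preliminary facts

We write $\|\cdot\|_{op}$, $\|\cdot\|_{HS}$ and $\|\cdot\|_{tr}$ for the operator, Hilbert–Schmidt and trace norms, and $\preceq$ for the order of quadratic forms.

Given a nonzero $a\in\mathbb R^{m+1}$ and $\lambda\ge0$, define $T:\mathbb R^n\to\mathbb R^{n-m}$ by $(Tx)_i=\sum_ja_jx_{i+j}$. Let $\mathbf T=(T,\lambda\,\mathrm{Id})$. This matrix has $2n-m$ columns and full row rank. Put $\hat a(x)=\sum_j a_je^{-ijx}$.

**Lemma 1** (prescribing the diagonal). *Let $m<D\le n/2$ and $\mathcal C=\{D,\dots,n-D+1\}$. Assume that*
$$\kappa:=\frac mD+\frac1{2\pi}\int_{-\pi}^\pi\frac{\lambda^2}{|\hat a|^2+\lambda^2}<\frac16,\tag{3}$$
*and put $\Lambda=(1-6\kappa)^{-1}$. There are symmetric matrices $H(f)$, linear in $f\in\mathbb R^{\mathcal C}$, such that $A(f)=\mathbf T^\top H(f)\mathbf T$ satisfies:*

*(a) $A(f)_{kk}=f_k$ for $1\le k\le n$, where $f_k=0$ off $\mathcal C$;*

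*(b) $\|A(f)\|_{HS}^2\le\Lambda|f|^2$ and $\|A(f)\|_{tr}\le\Lambda|f|_1$;*

*(c) $\sum_iA(f^i)^2\preceq\Lambda^2\,\mathrm{Id}$ for every orthonormal family $(f^i)$.*

Enlarging the probability space, we extend $X$ to $\mathbb R$ with zero drift, with $\sigma_u=\sigma_0$ for $u<0$ and $\sigma_u=\sigma_1$ for $u>1$. The data are unchanged.

**Lemma 2.** *Let $p\ge2$. Let $\mathbf u,\mathbf v:\mathbb R\to\mathbb R^d$ be deterministic, with $\int(\mathbf u\mathbf u^\top+\mathbf v\mathbf v^\top)\preceq C\,\mathrm{Id}$. Put*
$$\zeta=\int\mathbf u\,\sigma\,dW+\int\mathbf v\,dB,\qquad\Gamma=\int(c\,\mathbf u\mathbf u^\top+\mathbf v\mathbf v^\top).$$
*Let $\mu$ be any random vector with $\mathbb E|\mu|^{2p}\le C$. Then, for every symmetric matrix $A$,*
$$\|(\zeta+\mu)^\top A(\zeta+\mu)-\operatorname{tr}A\Gamma\|_{L^p(\Omega)}\le C\|A\|_{HS}.$$

**Lemma 3.** *For every $\varphi$ and $N>0$, $|\hat\varphi(\varepsilon x)|\ge e^{-1000\varepsilon N}$ on at least $99\%$ of $[0,\pi N]$.*

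**Lemma 4** (reduction to a digital filter). *In scheme (A), let $N=N_-$, and suppose that $\varepsilon$ and $1/N$ are below a suitable absolute constant. There are $m\le C(\varepsilon N+\log N)$ with $C$ absolute, a filter $a$, and $\lambda>0$, such that the second term in (3) is at most $0.14$. With $n=N$, there is an observable vector*
$$y=\mathbf T(\zeta+\mu),\tag{4}$$
*where $\zeta,\mu$ are as in Lemma 2 for every $p$, and $\Gamma=G\oplus G'$. The matrix $G'$ is deterministic and known, and*
$$G_{jk}=\int\rho(u-j)\rho(u-k)\,c_{u/N}\,du,\qquad 1\le j,k\le N,$$
*for a fixed rapidly decreasing $\rho$ with orthonormal integer translates. If $b\equiv0$, then $\mathbb E|\mu|^2\le CN^{-3}$.*

Scheme (D) has the form (4) as it stands. Take $N=n$, $\lambda=0$, $G'=0$, $\rho=1_{(-1,0]}$ and $y_i=\sqrt n(Y_i-Y_{i-1})$, and let $\zeta,\mu$ be the martingale and drift parts of $(\xi,0)$.

The last two lemmas use the operator
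$$\mathcal K\chi(u)=\int\!\!\int_{u+\varepsilon z}^\infty\chi(t)\,dt\,\varphi(dz).$$
For $\chi$ supported in the observation window of (A),
$$\int\chi\,dY=X_0\int\chi+\int_0^1\mathcal K\chi\,dX+\delta\int\chi\,dB.$$
If $\chi$ has compact support and $\int\chi=0$, then $|\widehat{\mathcal K\chi}(x)|=|\hat\varphi(\varepsilon x)\hat\chi(x)/x|$. Let $\Pi_v$ be the Fourier multiplier with symbol $w_v$. For such $\chi$, the Cauchy–Schwarz inequality gives
$$v\langle\mathcal K\chi,g\rangle^2\le\langle\Pi_vg,g\rangle\big(v\|\mathcal K\chi\|_2^2+\delta^2\|\chi\|_2^2\big).\tag{5}$$

For an interval $I\subset[0,1]$ longer than $\varepsilon$, let $I'$ be $I$ shortened by $\varepsilon/2$ at each end. Let $\mathcal H_I$ be the functions of $L^2(I')$ with zero mean. The map $\mathcal K:\mathcal H_I\to L^2(I)$ is compact and injective. Write its singular value decomposition as $\mathcal K\chi_i=d_iu_i$, and set
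$$\omega_i(v)=\frac{vd_i^2}{vd_i^2+\delta^2},\qquad n_j(v)=\frac1{2\pi}\int w_v^j,\qquad\Psi_{I,v}=\frac1{n_2(v)}\sum_i\omega_i(v)^2u_i^2.$$

**Lemma 5.** *We have $(|I|-\varepsilon)n_1-1\le\sum_i\omega_i\le|I|n_1$. Moreover $\Psi_{I,v}\le n_1/n_2$ almost everywhere, and*
$$\int_I\big(\Psi_{I,v}^{1/2}-1\big)^2\le(\varepsilon n_1+1)/n_2.$$

**Lemma 6.** *In scheme (A), let $b\equiv0$, let $c=1+g$ be deterministic with $\|g\|_\infty\le\frac12$, and let $X_0\sim\mathcal N(0,4)$. The data are generated by a sequence of linear statistics, not depending on $g$, whose first $d$ terms have law $\mathcal N(0,\mathrm{Id}+\Theta_g)$. For every $d$, the matrix $\Theta_g$ is linear in $g$ and*
$$\|\Theta_g\|_{op}\le\|g\|_\infty,\qquad\|\Theta_g\|_{HS}^2\le N_+\|g\|_2^2.$$

In scheme (D) with $X_0=0$, the vector $\xi$ determines the data and satisfies the same two bounds.

## 4. Proofs of the theorems

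### 4.1. Proof of Theorem 1 and Corollary 1

Apply Lemma 1 with $\lambda=0$, so that $\kappa=m/D$, and regard $A(f)$ as an $n\times n$ matrix. Put $Z_k=y^\top H(e_k)y$, where $(e_k)$ is the canonical basis. Then
$$\sum_kf_k(Z_k-\xi_k^2)=\xi^\top\big(A(f)-\operatorname{diag}f\big)\xi.$$
By (a) this matrix has zero diagonal. By (b) its squared Hilbert–Schmidt norm is at most $(\Lambda-1)|f|^2=6m|f|^2/(D-6m)$. Since $\Gamma$ is diagonal, Lemma 2 gives the bound. If $b\equiv0$, the increments are orthogonal, which gives unbiasedness.

For the corollary take $f_k=n^{-1/2}1_{\{k/n\in J\}}$. The statistic then differs by $o_P(1)$ from the same statistic with $\xi_k^2$ in place of $Z_k$. The latter has the stated stable limit for every continuous Itô semimartingale with bounded coefficients [11, Th. 5.4.2]. □

To justify the remark, take $a=(1,0,\dots,0,-1)$ and $n=Km$. On each residue class modulo $m$, the projection $P$ onto the row space of $T$ is $\mathrm{Id}-K^{-1}\mathbf 1\mathbf 1^\top$. Hence $\|P(\operatorname{diag}f)P\|_{HS}^2\le(1-1/K)|f|^2$. An unbiased form in $y$ has a matrix $A=PAP$ with diagonal $f$, so $|f|^2=\operatorname{tr}(AP(\operatorname{diag}f)P)$. By Cauchy–Schwarz, $\|A-\operatorname{diag}f\|_{HS}^2\ge m|f|^2/(n-m)$. For Brownian motion, twice this squared norm is the variance of the error.

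### 4.2. Proof of Theorem 2(i)

Put $N=N_-$. We may assume that $N$ is large, since otherwise $\hat c=0$ suffices. Use (4) with $D=\lfloor rN/4\rfloor$. Choose $\gamma_0$ so that $\varepsilon\le2\gamma_0r$ implies $m/D\le0.01$ for large $N$. The factor 2 will allow us to replace $r$ by $r/2$ later. Lemma 1 now applies with $\Lambda\le10$. Define
$$Q(f)=y^\top H(f)y-\lambda^2\operatorname{tr}(H(f)G').$$
By Lemma 2, $Q(f)$ is within $C|f|$ of $\sum_{j,k\le N}A(f)_{jk}G_{jk}$ in $L^p(\Omega)$.

Let $\tilde G=G-\operatorname{diag}(c_{k/N})$. By orthonormality,
$$\tilde G_{jk}=\int\rho(u-j)\rho(u-k)(c_{u/N}-c_{j/N})\,du.$$
Hence
$$\|\tilde G_{jk}\|_{L^p(\Omega)}\le CN^{-(s\wedge1)}(1+|j-k|)^{-2}.\tag{6}$$
For any matrix $A$ and any $l$ we have $\sum_j|A_{j,j+l}|\le\|A\|_{tr}$, by duality with a signed shift. Thus (a), (b) and (6) give
$$\Big\|Q(f)-\sum_kf_kc_{k/N}\Big\|_{L^p(\Omega)}\le C\big(|f|+N^{-(s\wedge1)}|f|_1\big).\tag{7}$$

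Let $h=N^{-1/(2s+1)}$ and $t\in J$. Let $f$ be the local polynomial weights at $t$ [19, Sect. 1.6]. They are supported on $|k/N-t|\le h$, are bounded by $C/(Nh)$, and reproduce polynomials of degree less than $s$. Put $\hat c_t=Q(f)$. Taylor's formula in $L^p(\Omega)$ and (7) bound the error by
$$C\big(h^s+(Nh)^{-1/2}+N^{-(s\wedge1)}\big)\le CN^{-s/(2s+1)}.\qquad\square$$

We record a consequence for $s\ge\frac12$. For $g\in L^2(J)$, let $\widetilde Q(g)=Q(f)$ with $f_k=\int_{(k-1)/N}^{k/N}g$. Then $|f|\le N^{-1/2}\|g\|_2$ and $|f|_1\le\|g\|_2$, so
$$\Big\|\widetilde Q(g)-\int gc\Big\|_{L^2(\Omega)}\le CN^{-1/2}\|g\|_2.\tag{8}$$

### 4.3. Proof of Theorem 4(i)

For bounded $N=N_-$, a large $R$ makes the alternative empty. So let $N$ be large. Since $b/\sigma$ is bounded, Girsanov's theorem and Cauchy–Schwarz bound the probability of any event by $C$ times the square root of its probability without drift. We may therefore take $b\equiv0$. Then $\zeta\sim\mathcal N(0,\Gamma)$ with $\Gamma\preceq C\,\mathrm{Id}$.

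Keep only the sites $j$ with $j/N\in[r/2,1-r/2]$, and the rows of (4) involving only these sites. Apply Lemma 1 to this subsystem with the same $D$, keeping the notation. The new set $\mathcal C$ contains all $k$ with $k/N\in J$.

Cut $J$ into $\lceil N^{2/(4s+1)}\rceil$ equal intervals. Let $f^1,\dots,f^K$ be an orthonormal basis of the vectors on the grid of $J$ that are polynomial of degree less than $s$ on each interval. Thus $K\asymp N^{2/(4s+1)}$. Put $A_i=A(f^i)$ and $\hat\Gamma=\operatorname{diag}(\hat c_{j/N})\oplus G'$, where $\hat c$ is the estimator of Theorem 2 for $r/2$, truncated to $[0,L]$. The test statistic is
$$\mathcal D=\sum_{i=1}^K\Big(Q(f^i)-\sum_kf_k^ic^0_{k/N}\Big)^2-2\sum_{i=1}^K\operatorname{tr}(A_i\hat\Gamma A_i\hat\Gamma).\tag{9}$$

All stochastic orders below are uniform. The first sum equals $|\Delta+U+U'|^2$, where
$$\Delta_i=\sum_kf^i_k(c-c^0)_{k/N}+\operatorname{tr}\big(A_i(\tilde G\oplus0)\big),\quad U_i=\zeta^\top A_i\zeta-\operatorname{tr}A_i\Gamma,\quad U_i'=\mu^\top A_i(2\zeta+\mu).$$
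By (b) and duality, $\sum_i(\operatorname{tr}A_iE)^2\le\Lambda\|E\|_{HS}^2$ for every matrix $E$. Hence $|U'|=o_P(1)$. By (6), the term in $\tilde G$ contributes $O(1)$ to $|\Delta|$. Property (b) also gives $\operatorname{Cov}U\preceq C\,\mathrm{Id}$.

Let $\tilde A_i=\Gamma^{1/2}A_i\Gamma^{1/2}$. The cumulant formula for Gaussian quadratic forms reads
$$\operatorname{Cov}(U_i^2,U_j^2)=2\operatorname{Cov}(U_i,U_j)^2+32\operatorname{tr}(\tilde A_i^2\tilde A_j^2)+16\operatorname{tr}(\tilde A_i\tilde A_j\tilde A_i\tilde A_j).$$
The last trace is at most the preceding one. By (b) and (c), $\sum_i\tilde A_i^2$ has trace at most $CK$ and operator norm at most $C$. Summing over $i,j$ gives $\operatorname{Var}|U|^2\le CK$.

The second term of (9) differs from $\mathbb E|U|^2=2\sum_i\operatorname{tr}(A_i\Gamma A_i\Gamma)$ by at most $CK\|\hat\Gamma-\Gamma\|_{op}$. By (6) and Theorem 2(i) with $p=10$, this norm is $O_P(N^{1/10-1/3})$. As $\sqrt K\le CN^{1/5}$, the difference is $o_P(\sqrt K)$. Therefore
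$$\mathcal D=|\Delta|^2+O_P\big(|\Delta|+\sqrt K\big).$$

Under $H_0$, $|\Delta|\le C$. Under $H_1$, the function $c-c^0$ is Lipschitz and lies within $CK^{-s}$ of a piecewise polynomial, so
$$|\Delta|\ge\sqrt N\big(\varrho/2-CK^{-s}\big)-C\ge(R/C-C)K^{1/4}.$$
Reject when $\mathcal D>C_\alpha\sqrt K$. Choosing first $C_\alpha$ and then $R$ large proves the claim. □

### 4.4. Proof of Theorems 2(ii) and 4(ii)

Put $N=N_+$ and use Lemma 6. Bounds on total variation that are uniform in $d$ extend to the whole sequence of statistics.

Cut $J$ into $K$ equal intervals. On the $i$th place a rescaled copy $g_i$ of a fixed smooth bump, of height $\gamma K^{-s}$. For $\eta\in\{\pm1\}^K$ put $g_\eta=\sum\eta_ig_i$. If $\gamma$ is small, all the models $c=1+g_\eta$ lie in $\Sigma_s$ and $\|g_\eta\|_\infty\le\frac12$. Also $\|g_i\|_2^2\asymp\gamma^2K^{-2s-1}$.

*Estimation.* Take $K=\lceil N^{1/(2s+1)}\rceil$. If two sign vectors differ only at $i$, the Kullback divergence between their laws is at most $C\|\Theta_{g_i}\|_{HS}^2\le C\gamma^2$. For small $\gamma$, their total variation distance is at most $\frac12$. By Assouad's lemma [19, Th. 2.12], every estimator of $\eta$ then makes at least $K/4$ errors in expectation, for some $\eta$. Estimate $\eta_i$ by the sign whose bump is closer to $\tilde c-1$ in $L^1$ on the $i$th interval. Each error costs at least $\|g_i\|_1\asymp\gamma K^{-s-1}$, and the bound follows.

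*Testing.* We follow Ingster's method [10], with $K=\lceil N^{2/(4s+1)}\rceil$. Let $\mathcal L_\eta$ be the likelihood ratio against $g=0$, and let $E=\Theta_{g_\eta}\Theta_{g_{\eta'}}$. Gaussian integration and $\|E\|_{op}\le\frac14$ give
$$\mathbb E_0\mathcal L_\eta\mathcal L_{\eta'}=\det(\mathrm{Id}-E)^{-1/2}\le\exp\big(\tfrac12\operatorname{tr}E+\|E\|_{HS}^2\big).$$
Here $\|E\|_{HS}^2\le C\gamma^4NK^{-4s}\le C\gamma^4$. Moreover $\operatorname{tr}E=\eta^\top F\eta'$, where $F$ is the Gram matrix of the $\Theta_{g_i}$. By Lemma 6, $\|F\|_{op}\le C\gamma^2NK^{-2s-1}$.

Average over independent uniform $\eta,\eta'$, using $\cosh x\le e^{x^2/2}$. The second moment of the mixture likelihood is at most
$$\exp\big(C\gamma^4+K\|F\|_{op}^2\big)\le e^{C\gamma^4}.$$
For small $\gamma$, the mixture is at total variation distance less than $1-2\alpha$ from the null law. Since $\|g_\eta\|_2\asymp\gamma N^{-2s/(4s+1)}$, the proof is complete. □

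### 4.5. Proof of Proposition 1

(i) The closure of the set of translates of $P$ is a compact family of nonzero analytic functions. Hence, for small $\gamma$, the set $\{|P|<2\gamma\}$ fills at most $1/20$ of each unit interval. Also $|\hat\varphi|\ge\frac12$ on $[0,1]$, and $\hat\varphi$ has isolated zeros. After decreasing $\gamma$, we get $|\hat\varphi|\ge\gamma(1+z)^{-\beta}$ on nine tenths of $[0,z]$, for every $z>0$.

Let $N$ solve $\delta N=(1+\varepsilon N)^{-\beta}$. It has the order stated. Every positive integer at most $\min(\gamma,1/\pi)N$ satisfies (2), so $N_-\ge N/C$. For $|x|\ge N$ we have $w_1(x)\le CN^2/x^2$, so $N_+\le CN$.

(ii) By Lemma 3, (2) holds if $\varepsilon Ne^{1000\varepsilon N}\le\varepsilon/\delta$. Since $ze^{1000z}\le e^{1001z}-1$, it holds whenever $N\le M/1001$.

For the converse, note that always $N_+\le1+\pi/\delta$. This suffices when $\varepsilon\le\delta$. Otherwise let $\varphi$ be the law of the mean of $q=\lceil\log(1+\varepsilon/\delta)\rceil$ independent uniform variables on $[-\frac12,\frac12]$. For $|x|\ge2eq/\varepsilon$ we have $|\hat\varphi(\varepsilon x)|\le e^{-q}\le\delta/\varepsilon$, and so $w_1(x)\le(\varepsilon x)^{-2}$. Thus $N_+\le Cq/\varepsilon\le CM$. □

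### 4.6. Proof of Theorem 3

Constants may now depend on $\sup N_+/N_-$. By Proposition 1(ii), $N=N_-\to\infty$. Uniformly for $v$ in compact subsets of $(0,\infty)$, we have $n_1\asymp n_2\asymp N$, and the logarithmic derivatives in $v$ of $\omega_i,n_1,n_2$ are bounded.

Let $K=\lfloor\min(\varepsilon^{-1/2},N^{1/10})\rfloor$. For intervals of length $|I|\asymp1/K$, Lemma 5 gives, uniformly,
$$\sum_i\omega_i^j=|I|\,n_j\,(1+o(1))\quad(j=1,2),\qquad\Psi_{I,v}\le C,\qquad\int_I(\Psi_{I,v}-1)^2=o(|I|).\tag{10}$$

*The estimator.* Cut $J$ into $K$ equal intervals $I$, with midpoints $t_I$. On each, put $z_i=\int\chi_i\,dY$, $\alpha_i(v)=\omega_i^2/(n_2d_i^2)$, and
$$S_I(v)=\sum_i\alpha_i(v)(z_i^2-\delta^2)+\widetilde Q(1_I-\Psi_{I,v}).$$
Let $\hat v_I$ be $\hat c_{t_I}$ truncated to $[1/L,L]$, and set $\widehat S=\sum_IS_I(\hat v_I)$.

Write $z_i=z_i^0+d_i\langle u_i,b\rangle$, where $z_i^0$ is centered Gaussian. Since $\sum_i\alpha_i(\mathbb E(z_i^0)^2-\delta^2)=\int\Psi_{I,v}c$,
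$$\begin{aligned}S_I(v)-\int_Ic={}&\sum_i\alpha_i\big((z_i^0)^2-\mathbb E(z_i^0)^2\big)+2\sum_i\alpha_id_iz_i^0\langle u_i,b\rangle+\sum_i\alpha_id_i^2\langle u_i,b\rangle^2\\&+\Big[\widetilde Q(1_I-\Psi_{I,v})-\int(1_I-\Psi_{I,v})c\Big].\end{aligned}\tag{11}$$
First take $v=v_I:=c_{t_I}$ and sum over $I$. We treat the four terms in reverse order.

The fourth is $o_P(N^{-1/2})$, by linearity, (8) and (10). The third is $O(1/N)$, because $\alpha_id_i^2\le1/n_2$.

The variables $z_i^0/(v_Id_i^2+\delta^2)^{1/2}$ are independent between blocks, and their covariance is $\mathrm{Id}+o(1)$ in operator norm. The second term is $2\langle b,\Xi\rangle$, where $\Xi=\sum_I\sum_i\alpha_id_iz_i^0u_i$. Since $\alpha_i^2d_i^2(vd_i^2+\delta^2)=v\omega_i^3/n_2^2$,
$$\mathbb E\|\Xi\|_2^2\le C/N,\qquad\mathbb E\langle g,\Xi\rangle^2\le C\|g\|_2^2/N^2$$
for deterministic $g$. Split $b$ into its projection on a fixed finite-dimensional subspace of $L^2[0,1]$ and a remainder of arbitrarily small mean square norm. This shows that the second term is $o_P(N^{-1/2})$.

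The first term is a centered Gaussian quadratic form. In the normalized variables its coefficients are $v_I\omega_i/n_2=O(1/N)$. By (10), its variance is equivalent to
$$\sum_I\frac{2v_I^2|I|}{n_2(v_I)}\sim\mathcal V\asymp\frac1N.$$
Its eigenvalues are negligible compared with its standard deviation, so it is asymptotically normal.

It remains to replace $v_I$ by $\hat v_I$. We have $|\partial_v\alpha_i|\le C\alpha_i$ and $|\partial_v\Psi_{I,v}|\le C$. Differentiating (11) and using the same moment bounds gives $\mathbb E|S_I'(v)|\le CN^{-1/2}$ on $[1/L,L]$. By Theorem 2(i),
$$\mathbb P\big(\max_I|\hat v_I-v_I|>N^{-1/6}\big)\le CKN^{-1/6}\to0.$$
Integrating $|S_I'|$ over $|v-v_I|\le N^{-1/6}$, we see that the replacement costs $O_P(KN^{-2/3})=o_P(N^{-1/2})$.

*The lower bound.* Let $g_0\not\equiv0$ be smooth, supported in $J$, with $0\le g_0\le1$. Put $g=Ng_0/\mathcal I(c)$. Since $|\partial_v^jw_v|\le C_jw_v$, the functions $g$ are bounded in Hölder norm. The family $c'=c+\tau g$, $|\tau|\le N^{-1/4}$, therefore lies eventually in $\mathcal U$.

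Let $\Phi=\sqrt{c'}\,\mathcal K$, acting from $L^2$ of the observation window into $L^2[0,1]$. The data have covariance operator $\Phi^*\Phi+\delta^2$. Their Fisher information for $\tau$ is
$$\tfrac12\operatorname{tr}(\bar g\Pi\bar g\Pi),\qquad\bar g=g/c',\qquad\Pi=\Phi(\Phi^*\Phi+\delta^2)^{-1}\Phi^*.$$
Here $\langle\Pi f,f\rangle=\sup_\chi\langle\Phi\chi,f\rangle^2/(\|\Phi\chi\|_2^2+\delta^2\|\chi\|_2^2)$.

Cut $[0,1]$ into $K$ equal intervals $I$, and restrict this supremum to $\bigoplus_I\mathcal H_I$. This defines a block diagonal operator $\Pi'\preceq\Pi$. By the min–max principle, the eigenvalues of block $I$ lie between $\omega_i(\min_Ic')$ and $\omega_i(\max_Ic')$. So (10) gives
$$\operatorname{tr}\Pi'=\int_0^1n_1(c)+o(N),\qquad\tfrac12\operatorname{tr}(\bar g\Pi'\bar g\Pi')\le\int g^2\mathcal I(c)+o(N).$$

The function $F(x)=x/(x+\delta^2)$ is concave. Hence $\operatorname{tr}\Pi=\operatorname{tr}F(\Phi^*\Phi)\le\sum_\chi F(\|\Phi\chi\|_2^2)$ for every orthonormal basis. Cut the observation window into $K$ equal intervals $I'$, and use on each the normalized constant and the $\chi_i$. Lemma 5 yields
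$$\operatorname{tr}\Pi\le K+\sum_I|I|\,n_1(\max_Ic')=\int_0^1n_1(c)+o(N).$$
Thus $\|\Pi-\Pi'\|_{tr}=o(N)$. As $\Pi$, $\Pi'$ and $\bar g$ are bounded, the Fisher information is at most $\int g^2\mathcal I(c)+o(N)$, uniformly in $\tau$.

The van Trees inequality [8] bounds the Bayes quadratic risk for $\tau$ from below by the reciprocal of the sum of the mean Fisher information and the information of the prior. Take a smooth prior on our interval, with information $O(N^{1/2})$. The maximal risk for $\int_Jc'$ is then at least
$$\frac{(\int g)^2}{\int g^2\mathcal I(c)+o(N)}\ge(1-o(1))\int\frac{g_0}{\mathcal I(c)}.$$
Since $\mathcal I(c)\asymp N$, letting $g_0\to1_J$ in $L^1$ completes the proof. □

## 5. Proofs of the lemmas of Section 3

### 5.1. Proof of Lemma 1

Let $I\subset\{1,\dots,n\}$ be an interval of integers and $S\subset I$. Let $V_{I,S}$ be the space of vectors $\mathbf T^\top x=(T^\top x,\lambda x)$ such that $x_i=0$ unless $\{i,\dots,i+m\}\subset I$, and $T^\top x$ is supported in $S$. For $k\in I$ put
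$$\tau_{I,S}(k)=\operatorname{dist}(e_k,V_{I,S})^2.$$
This quantity decreases when $I$ or $S$ grows, is unchanged by a common translation of $(I,S,k)$, and equals 1 if $k\notin S$.

*Step 1. If $|I|=D$, then $\sum_{k\in I}\tau_{I,I}(k)\le\kappa D$.*

Let $T_0$ be the $(D-m)\times D$ matrix of the filter, and $F(x)=x/(x+\lambda^2)$. The formula for the projection onto $V_{I,I}$ gives
$$\sum_{k\in I}(1-\tau_{I,I}(k))=\operatorname{tr}F(T_0T_0^\top).$$
A unit eigenvector $v$ of $T_0T_0^\top$ has eigenvalue $\frac1{2\pi}\int|\hat a|^2|\hat v|^2>0$. Over an orthonormal eigenbasis, $\sum_v|\hat v|^2=D-m$. By Jensen's inequality, used as in Berezin [1], the trace is at least
$$(D-m)\frac1{2\pi}\int_{-\pi}^\pi F(|\hat a|^2)\ge(1-\kappa)D.$$

*Step 2. For every $S\subset I$ with $|I|=D$, $\sum_{k\in S}\tau_{I,S}(k)\le\kappa D$.*

The space $V_{I,S}$ has codimension at most $|I\setminus S|$ in $V_{I,I}$. The difference of the two projections is therefore a projection of trace at most $|I\setminus S|$. Hence $\sum_{k\in I}\tau_{I,S}(k)\le\kappa D+|I\setminus S|$. The terms with $k\notin S$ contribute exactly $|I\setminus S|$.

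*Step 3. Random thinning.*

Let $\mathcal S$ contain each site independently with probability $\frac12$. Let $P$ and $P'$ be the projections onto $V_{\{1,\dots,n\},S}$ for $S=\mathcal C\cup\mathcal S$ and $S=\mathcal C\cup\mathcal S^c$ respectively. The pair $(P,P')$ is exchangeable. Put $\bar P=\mathrm{Id}-P$ and $\bar P'=\mathrm{Id}-P'$.

A site $k\in\mathcal C$ belongs to $D$ intervals $I$ of length $D$, all inside $\{1,\dots,n\}$. For each of them, $\bar P_{kk}\le\tau_{I,(\mathcal S\cap I)\cup\{k\}}(k)$. Take expectations, translate each interval to $I_0=\{1,\dots,D\}$, and sum. With $\mathcal S_0=\mathcal S\cap I_0$, Step 2 gives
$$D\,\mathbb E\bar P_{kk}\le\sum_{j\in I_0}\mathbb E\,\tau_{I_0,\mathcal S_0\cup\{j\}}(j)=2\,\mathbb E\sum_{j\in\mathcal S_0}\tau_{I_0,\mathcal S_0}(j)\le2\kappa D.\tag{12}$$

*Step 4. Construction.*

For $j,k\in\mathcal C$ let $M_{jk}=\mathbb E[P_{jk}P'_{jk}]$. Then
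$$M_{jk}-\delta_{jk}=-\delta_{jk}\,\mathbb E(\bar P_{jj}+\bar P'_{jj})+\mathbb E[\bar P_{jk}\bar P'_{jk}].$$
Since $\bar P$ and $\bar P'$ are projections, $\sum_k|\bar P_{jk}\bar P'_{jk}|\le\frac12(\bar P_{jj}+\bar P'_{jj})$. By (12), each row of the symmetric matrix $M-\mathrm{Id}$ has $\ell^1$ norm at most $6\kappa$. Thus $M^{-1}$ exists and has norm at most $\Lambda$ on both $\ell^1$ and $\ell^2$.

Put $g=M^{-1}f$, extended by zero, and
$$A(f)=\mathbb E\big[P\operatorname{diag}(g)P'\big].$$
This deterministic matrix is symmetric by exchangeability, and its range lies in that of $\mathbf T^\top$. So it equals $\mathbf T^\top H(f)\mathbf T$ for a unique symmetric $H(f)$, which is linear in $f$.

If $j\in\mathcal C$, then $A(f)_{jj}=(Mg)_j=f_j$. If $j\le n$ and $j\notin\mathcal C$, then either $Pe_j=0$ or $P'e_j=0$, so $A(f)_{jj}=0$. This proves (a).

By convexity,
$$\|A(f)\|_{HS}^2\le\mathbb E\operatorname{tr}\big(\operatorname{diag}(g)P\operatorname{diag}(g)P'\big)=g^\top Mg=f^\top M^{-1}f,$$
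and $\|A(f)\|_{tr}\le|g|_1$. This proves (b).

Finally let $g^i=M^{-1}f^i$. Bessel's inequality gives $\sum_i(g^i_k)^2\le|M^{-1}e_k|^2\le\Lambda^2$. Hence, for any vector $x$,
$$\sum_i|A(f^i)x|^2\le\mathbb E\sum_{k\in\mathcal C}(P'x)_k^2\sum_i(g_k^i)^2\le\Lambda^2|x|^2,$$
which is (c). □

### 5.2. Proof of Lemma 2

Let $\zeta_t$ be the integral up to time $t$. The Burkholder–Davis–Gundy inequality gives $\|x^\top\zeta_t\|_{L^{2p}}\le C|x|$ for deterministic $x$. By Itô's formula,
$$\zeta^\top A\zeta-\operatorname{tr}A\Gamma=2\int\zeta_t^\top A(\mathbf u\sigma\,dW+\mathbf v\,dB).$$
By the same inequality and Minkowski's, the squared $L^p$ norm of this integral is at most $C\int(|A\mathbf u|^2+|A\mathbf v|^2)\le C\|A\|_{HS}^2$.

The remaining terms are bounded by $2|\mu||A\zeta|+\|A\|_{op}|\mu|^2$. Applying the first bound to each row of $A$ gives $\||A\zeta|\|_{L^{2p}}\le C\|A\|_{HS}$. Hölder's inequality concludes. □

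### 5.3. Proof of Lemma 3

The entire function $F(z)=\int e^{iz(u+1/2)}\varphi(du)$ is bounded by 1 in the upper half-plane, and $F(iy)\ge e^{-y}$ for $y>0$. On the real axis $|F|=|\hat\varphi|$, which is even. By subharmonicity of $\log|F|$,
$$y\ge\frac1\pi\int\frac{y\,\log(1/|\hat\varphi(x)|)}{x^2+y^2}\,dx\ge\frac1{\pi y}\int_0^y\log\frac1{|\hat\varphi|}.$$
For $y=\pi\varepsilon N$, the mean of $\log(1/|\hat\varphi|)$ on $[0,y]$ is thus at most $\pi^2\varepsilon N\le10\varepsilon N$. Apply Markov's inequality. □

### 5.4. Proof of Lemma 4

Take for $\rho$ a Meyer scaling function: $\hat\rho$ is smooth, even and nonnegative, equals 1 for $|x|\le0.995\pi$, vanishes for $|x|\ge1.005\pi$, and satisfies $\sum_l\hat\rho(x+2\pi l)^2=1$. Put
$$\lambda=\tfrac1{40}\max\big(\delta N,e^{-1000\varepsilon N}\big),\qquad q=\lceil500\varepsilon N+\log N\rceil.$$
Then $e^{-2q}\le40\lambda N^{-2}$.

*A test function.* Let $\nu$ be the probability density proportional to $(\sin(200x)/(200x))^{2q}$. Its normalizing factor is $O(\sqrt q)$. Define $\theta$ by $\hat\theta=1_{[-0.99\pi,0.99\pi]}*\nu$. Then $\theta$ is real and supported in $[-400q,400q]$, and $0\le\hat\theta\le1$. For $z\ge0.005\pi$ we have $\int_z^\infty\nu\le C(200z)^{1-2q}$ and $200z>e$. For large $N$ it follows that
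$$\hat\theta(x)\ge\tfrac12\quad(|x|\le0.98\pi),\qquad\hat\theta(x)\le Ce^{-2q}x^{-4}\quad(|x|\ge0.995\pi).\tag{13}$$

Let $\psi(u)=\int\theta(u+N\varepsilon z)\varphi(dz)$, so that $|\hat\psi(x)|=\hat\theta(x)|\hat\varphi(N\varepsilon x)|$. It is supported in $[-\ell,\ell]$, where $\ell=\lceil400q+\varepsilon N/2\rceil$. Set $m=2\ell$ and $a_j=\psi(j-\ell)$.

*The filter.* By Poisson summation, $|\hat a(x)|=|\sum_l\hat\psi(x+2\pi l)|$. By (2), Lemma 3 and (13),
$$|\hat a|\ge20\lambda-C\lambda N^{-2}\ge10\lambda$$
on a proportion at least $1-0.1-0.01-0.02$ of $[-\pi,\pi]$. The second term in (3) is thus at most $0.13+0.01$.

*The data.* For $k=i+\ell$ with $1\le i\le N-m$, the function $\theta(N\cdot-k)$ is supported in the observation window. Integration by parts gives
$$y_i:=-N^{3/2}\int\theta'(Nt-k)\,dY_t=\sqrt N\int\psi(Nu-k)\,dX_u-\delta N^{3/2}\int\theta'(Nt-k)\,dB_t.$$
Write $\psi=\sum_j\psi(j)\rho(\cdot-j)+\psi_1$. Then
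$$\hat\psi_1=(1-\hat\rho)\hat\psi-\hat\rho\sum_{l\ne0}\hat\psi(\cdot+2\pi l),$$
so (13) gives $\|\psi_1\|_2\le C\lambda N^{-2}$. Now (4) holds with
$$\zeta=\Big(\big(\sqrt N\textstyle\int\rho(Nu-j)\sigma_u\,dW_u\big)_j,\ \big(-\lambda^{-1}\delta N^{3/2}\int\theta'(Nt-k)\,dB_t\big)_k\Big),$$
$$\mu=\Big(\big(\sqrt N\textstyle\int\rho(Nu-j)b_u\,du\big)_j,\ \big(\lambda^{-1}\sqrt N\int\psi_1(Nu-k)\,dX_u\big)_k\Big).$$

The matrix $G'$ is $(\delta N/\lambda)^2$ times the Gram matrix of the translates of $\theta'$. It is bounded, because $\delta N\le40\lambda$ and $\sum_l(x+2\pi l)^2\hat\theta(x+2\pi l)^2\le C$. The first part of $\mu$ has norm at most $L$ by Bessel's inequality, and vanishes if $b\equiv0$. Each coordinate of the second part has $L^{2p}$ norm at most $C\|\psi_1\|_2/\lambda\le CN^{-2}$. □

### 5.5. Proof of Lemma 5

Let $\Pi_{I,v}=\sum_i\omega_iu_i\otimes u_i$. Optimizing (5) over $\chi\in\mathcal H_I$ gives $\Pi_{I,v}\preceq\Pi_v$. For measurable $E\subset I$ we have $\operatorname{tr}(1_E\Pi_v1_E)=|E|n_1$. Hence $\sum_i\omega_iu_i^2\le n_1$ almost everywhere. This proves the upper bounds on $\sum\omega_i$ and on $\Psi_{I,v}$.

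Since $d_i^2=\frac1{2\pi}\int|\hat\varphi(\varepsilon x)/x|^2|\hat\chi_i|^2$, Jensen's inequality gives $\omega_i\ge\frac1{2\pi}\int w_v|\hat\chi_i|^2$. If $\chi_0$ is the normalized constant on $I'$, Parseval's identity gives $\sum_{i\ge1}|\hat\chi_i|^2=|I'|-|\hat\chi_0|^2$. Therefore $\sum\omega_i\ge(|I|-\varepsilon)n_1-1$.

Put $\Delta=\Pi_v-\Pi_{I,v}$. As $0\preceq\Delta\preceq\mathrm{Id}$,
$$\|1_I\Delta\|_{HS}^2\le\operatorname{tr}(1_I\Delta1_I)\le\varepsilon n_1+1.$$
The rows at $t$ of the integral kernels of $\Pi_v$ and $\Pi_{I,v}$ have $L^2$ norms $n_2^{1/2}$ and $(n_2\Psi_{I,v}(t))^{1/2}$. The last assertion follows from the triangle inequality. □

### 5.6. Proof of Lemma 6

For $\chi$ supported in the observation window, put $\tilde\chi=\chi-(\int\chi)1_{[-2,-1]}$. This function has zero mean. Moreover $\mathcal K\tilde\chi$ equals $\mathcal K\chi$ on $[0,\infty)$, vanishes outside $[-3,1]$, and is bounded by $|\int\chi|$ on $[-3,0]$. Thus, when $g=0$,
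$$\|\mathcal K\tilde\chi\|_2^2+\delta^2\|\tilde\chi\|_2^2\le4\Big(\int\chi\Big)^2+\int_0^1(\mathcal K\chi)^2+\delta^2\|\chi\|_2^2=\operatorname{Var}\int\chi\,dY.\tag{14}$$

Orthonormalize the indicators $1_{[\varepsilon/2,t]}$, for rational $t$ inside the window, with respect to this variance. We obtain functions $\chi^1,\chi^2,\dots$ whose statistics $\int\chi^i\,dY$ generate the data. Define $F:L^2(\mathbb R)\to\mathbb R^d$ by $Ff=(\langle\mathcal K\tilde\chi^i,f\rangle)_{i\le d}$. With $g$ extended by zero, $\Theta_g=FgF^*$.

By (5) and (14), $F^*F\preceq\Pi_1\preceq\mathrm{Id}$. This gives the operator bound. It also shows that $F=F_0\Pi_1^{1/2}$ for a contraction $F_0$. Hence
$$\|\Theta_g\|_{HS}^2\le\|\Pi_1^{1/2}g\Pi_1^{1/2}\|_{HS}^2=\frac1{4\pi^2}\iint w_1(x)w_1(x')|\hat g(x-x')|^2\,dx\,dx'\le N_+\|g\|_2^2.\qquad\square$$
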